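# No Post-Processing Repairs SGD: The Exact Horizon-Free Frontier under Momentum, Randomization and Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately an unconstrained $L$-smooth convex objective can be minimized from a run of stochastic gradient descent (SGD) when the output may be *any* function of the observed gradients. For every schedule with steps at most $1/L$ and every horizon, the minimax error matches the classical bound for averaged iterates up to a universal factor. We then treat all methods that descend along nonnegative combinations of past gradients, with deterministic or random coefficients and weight decay $\lambda_t$. For eventually nondecreasing $h(n)=o(\sqrt n)$, the rate $h(n)/\sqrt n$ is attainable at all horizons if and only if
$$\sum_{j=a}^{b}\frac1{h(2^j)^2}=\mathcal O\Big(1+\sum_{2^a\le t<2^b}\lambda_t\Big)\qquad\text{uniformly in }a\le b .$$
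Without decay, this is the condition that Li, Chen and Wang found for time-uniform control of the raw SGD iterate. Their frontier is therefore information-theoretic: averaging, momentum and random stepsizes cannot move it. For deterministic coefficients the obstruction occurs in the plane with Gaussian noise, but not on the line. It also extends to AdaGrad and Adam.

## 1 Introduction

Given unbiased estimates $g_t$ of $\nabla f(x_t)$, SGD [1] computes
$$x_{t+1}=x_t-\eta_tg_t .\tag{1}$$
Suppose that $f$ is smooth and convex, the noise level is $\sigma$, and a minimizer lies within distance $R$ of $x_0$. The classical analysis [2, 3] bounds the expected error of a weighted average of the first $n$ iterates by
$$\frac{R^2+\sigma^2Q_n}{2S_n},\qquad S_n:=\sum_{t<n}\eta_t,\quad Q_n:=\sum_{t<n}\eta_t^2 .\tag{2}$$
A schedule tuned to $n$ gives the minimax order $\sigma R/\sqrt n$. The horizon-free choice $\eta_t\propto1/\sqrt t$ gives only $\log n/\sqrt n$.

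Li, Chen and Wang [4] identified the best that a deterministic horizon-free schedule can do for the raw iterate. An error $\mathcal O(h(n)/\sqrt n)$ can be guaranteed for all $n$ on one high-probability event exactly when
$$\sum_{j\ge1}h(2^j)^{-2}<\infty .\tag{3}$$
They asked whether adaptive or randomized stepsizes change this condition.

One might attribute the loss in (3) to the use of the raw iterate, or to the demand for time uniformity. On bounded domains, averaging does remove the last-iterate logarithm. We show that in the unconstrained problem the loss is already in the data. The gradients that SGD collects do not determine a better point.

### 1.1 Contributions

We call an arbitrary function of the observed run a *readout*. Examples are averages, extrapolations, projections, checkpoint selection, and the minimizer of a model fitted to all gradients. Our first result evaluates the best readout of every schedule.

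**Theorem 1.1 (Minimax error of an SGD run, informal).** *For every schedule with $0\le\eta_t\le1/L$ and every $n$, up to universal factors,*
$$\inf_{\text{readouts}}\ \sup_{\text{instances}}\ \mathbb E\big[f(\hat x_n)-f^*\big]\ \asymp\ \min\Big\{LR^2,\ \min_{1\le m\le n}\frac{R^2+\sigma^2Q_m}{S_m}\Big\}.$$

Our main result also frees the method. Put $x_0=0$ and consider
$$x_{t+1}=(1-\lambda_t)x_t-\sum_{s\le t}\eta_{t,s}\,g_s,\qquad \eta_{t,s}\ge0,\quad\lambda_t\in[0,1].\tag{4}$$

**Theorem 1.2 (Exact frontier, informal).** *Fix the weight decay $(\lambda_t)$. Some method (4), possibly randomized and with arbitrary readouts, has error $\mathcal O(h(n)/\sqrt n)$ at each horizon if and only if*
$$\sup_{0\le a\le b}\ \frac{\sum_{j=a}^bh(2^j)^{-2}}{1+\sum_{2^a\le t<2^b}\lambda_t}<\infty .\tag{5}$$

Without decay, (5) is (3). Plain SGD attains every such profile with its raw iterates and uniformly in time [4]. Hence no new rate is gained by simultaneously allowing any momentum, random coefficients, any readout, and a separate constant-probability guarantee at each horizon. This settles the randomized half of the question in [4]. Proposition 2.6 settles the adaptive half for stable rules driven by gradient magnitudes, including AdaGrad and Adam.

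With decay, the frontier moves by an exactly known amount. For instance, $\lambda_t\asymp1/(t\log^pt)$ with $0\le p\le1$ gives the optimal rate $\sqrt{\log^pn/n}$.

As in [4], guarantees are uniform over the problem class, so a hard instance may depend on the horizon.

### 1.2 Related works

Most lower bounds for SGD concern a specified output. For the last iterate on bounded domains, Harvey et al. [5] established logarithmic losses for standard schedules, and Kornowski and Shamir [6] found the optimal anytime rate $\sqrt{\log n/n}$. Grimmer and Shen [7] computed the exact worst-case last-iterate error of short-step schedules on smooth objectives. Section 4.2 borrows their device of sending each noise vector in a new orthogonal direction.

The closest result beyond the last iterate is due to Ou and Wang [8]. They prove a $\log n/\sqrt n$ lower bound for the average iterate of AdaGrad and of SGD with inverse-square-root steps, and note that it does not cover general schedules or suffix averages. We use their observation that gradients of constant magnitude turn AdaGrad into a deterministic schedule. Drori and Shamir [9] bound aggregated SGD outputs for the different task of finding stationary points.

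On the positive side, Feng et al. [10] obtained $(\log n)^{1/2+\varepsilon}/\sqrt n$ with momentum. Dual averaging [11] removes the logarithm, as do its stabilized and momentum variants [12, 13]. It is the case $\lambda_t\approx1/(2t)$ of (4), and our upper bound adapts this mechanism to an arbitrary decay budget. Separations in favor of such anchoring are known for adversarial regret [14] and for objectives with unbounded gradients [15]. We know of no earlier lower bound that separates horizon-free SGD from the minimax rate for all readouts.

### 1.3 Technical overview

We use convex objectives that agree outside an ellipsoid and have different minimizers inside it. Only queries in the ellipsoid carry information. Noise from early steps carries the iterate out along a long axis, where the slope is too weak to bring it back. The unknown minimizer lies on a short axis, so a readout that steps back into the ellipsoid has to guess.

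For Theorem 1.1, we choose the axes so that SGD never enters the ellipsoid. For Theorem 1.2, we bound the number of visits and apply a change of measure familiar from bandit lower bounds [16]. A horizon can then be informative only if the accumulated squared-step energy has recently grown, or the total step mass is large compared with that energy. Both can happen only a summable number of times per unit of decay. The second case is a version of the Riccati mechanism of [4].

## 2 Preliminaries

We use the problem class of [4], restricted to finite dimensions and identically distributed seeds. Our upper bounds need neither restriction.

**Definition 2.1.** Let $L,R,\sigma>0$. An *instance* consists of a convex $L$-smooth $f:\mathbb R^d\to\mathbb R$ with a minimizer $\|x^*\|\le R$, and an oracle $g_t=G(x_t,\xi_t)$ with i.i.d. seeds. For every $x$, the noise $Z=G(x,\xi)-\nabla f(x)$ satisfies
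$$\mathbb EZ=0,\qquad \mathbb E\exp(\|Z\|^2/\sigma^2)\le\mathrm e .$$
The instance is *planar* if $d=2$. It is *Gaussian* if $Z$ is a Gaussian vector that does not depend on $x$. We write $\Delta(x):=f(x)-f(x^*)$.

**Definition 2.2.** Fix a deterministic sequence $\lambda=(\lambda_t)$ in $[0,1]$. A *forward method with decay $\lambda$* is a recursion (4) started at $x_0=0$. The array $(\eta_{t,s})$ may be random, provided it is independent of the seeds and its law does not depend on the instance. A *readout* $\hat x_n$ is a measurable function of $g_0,\dots,g_{n-1}$, the array, and independent randomness. It may depend on $n,d,L,R,\sigma$.

With $\lambda\equiv0$, forward methods include:

- SGD with any batch sizes, where $n$ counts samples;
- heavy-ball and Nesterov methods with any nonnegative parameter sequences;
- schedule-free SGD [17].

In each case $x_t$ denotes the query point. Unrolling (4) gives
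$$x_t=-\sum_{s<t}c_{t,s}g_s,\qquad c_{t+1,s}=(1-\lambda_t)c_{t,s}+\eta_{t,s}\ge0,\tag{6}$$
where $c_{t,s}=0$ for $s\ge t$. Consequently a method with decay $\lambda'\le\lambda$ is also a method with decay $\lambda$, since $(\lambda_t-\lambda_t')x_t$ can be absorbed into the sum in (4).

Let $\mathcal H_0$ be the set of positive, eventually nondecreasing $h$ with $h(n)=o(\sqrt n)$. Put $N_j:=2^j$, $h_j:=h(N_j)$, and
$$\Lambda(a,b):=\sum_{N_a\le t<N_b}\lambda_t,\qquad B_n:=\min\Big\{LR^2,\ \min_{1\le m\le n}\frac{R^2+\sigma^2Q_m}{S_m}\Big\},$$
with $1/0=\infty$.

**Theorem 2.3 (Minimax error of an SGD run, formal).** *Run (1) with deterministic $\eta_t\ge0$, and let $n\ge1$.*

1. *If all $\eta_t\le1/L$, some readout has $\mathbb E\Delta(\hat x_n)\le B_n/2$ on every instance.*
2. *For each $\alpha\in(0,1)$ there is $c_\alpha>0$, depending only on $\alpha$, such that every readout has $\mathbb P(\Delta(\hat x_n)>c_\alpha B_n)>\alpha$ on some instance of dimension $n+2$.*

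Say that a method *attains* $h$ on a set of instances if there are $\alpha\in(0,1)$, $C<\infty$ and readouts such that
$$\mathbb P\big(\Delta(\hat x_n)\le Ch(n)/\sqrt n\big)\ge1-\alpha$$
for each $n\ge1$ and each instance in the set.

**Theorem 2.4 (Exact frontier, formal).** *Fix $L,R,\sigma>0$, a decay sequence $\lambda$, and $h\in\mathcal H_0$. The following are equivalent for forward methods with decay $\lambda$.*

1. *Some possibly randomized method attains $h$ on all Gaussian instances.*
2. *Some deterministic method attains $h$ on all planar Gaussian instances.*
3. *For some $C<\infty$, some deterministic method with averages of iterates as readouts has $\mathbb E\Delta(\hat x_n)\le Ch(n)/\sqrt n$ for all $n$ and all instances.*
4. *For some $K<\infty$ and all $0\le a\le b$, we have $\sum_{j=a}^bh_j^{-2}\le K(1+\Lambda(a,b))$.*

*We call such a profile $\lambda$-achievable.*

Section 3 proves $4\Rightarrow3$. Markov's inequality gives $3\Rightarrow1$ and $3\Rightarrow2$. Section 4 proves $1\Rightarrow4$ and $2\Rightarrow4$. The remaining statements of this section are proved in Appendix A.

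**Corollary 2.5.** *Let $h\in\mathcal H_0$.*

1. *If $\sum_t\lambda_t<\infty$, then $h$ is $\lambda$-achievable if and only if (3) holds.*
2. *If $\lambda_t\asymp1/(t\log^pt)$ with $0\le p\le1$, then $h$ is $\lambda$-achievable if and only if $h(n)=\Omega(\log^{p/2}n)$.*
3. *The minimax profile $h\equiv1$ is $\lambda$-achievable if and only if there is $r$ with $\Lambda(j,j+r)\ge1$ for all $j$.*

Call a recursion (4) *magnitude-adaptive* if each $\eta_{t,s}$ is a nonnegative diagonal matrix determined by the absolute values of the entries of $g_0,\dots,g_t$. Call it *stable* if, in the plane, the coefficients (6) stay bounded when all these absolute values equal $\sigma/4$. With bounded learning rates, this covers AdaGrad, RMSProp, sign, normalized and clipped SGD, and Adam and AdamW [18] with $\beta_1\in[0,1)$.

**Proposition 2.6.** *If a stable magnitude-adaptive method with decay $\lambda$ attains $h$ on all planar instances, then (5) holds.*

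For the most common schedule, the full logarithm in (2) is already needed in the plane.

**Corollary 2.7.** *Let $\alpha\in(0,1)$ and run (1) with $\eta_t\sim\eta/\sqrt t$, where $\eta>0$. For all large $n$, every readout has error above $c_\alpha\eta\sigma^2\log n/\sqrt n$ with probability greater than $\alpha$ on some planar Gaussian instance. For AdaGrad and AdaGrad-Norm with learning rate $\eta$, the same holds with $c_\alpha\eta\sigma\log n/\sqrt n$ on some planar instance.*

The dimension two cannot be lowered.

**Proposition 2.8.** *On one-dimensional instances, SGD with $\eta_t=\min\{1/L,\,R/(\sigma\sqrt{t+1})\}$ has readouts with $\mathbb E\Delta(\hat x_n)=\mathcal O(\sqrt{\log n/n})$, uniformly over instances. This profile violates (3).*

## 3 Sufficiency of the decay condition

### 3.1 A one-step estimate

Let $\mathcal F_t$ be generated by $\xi_0,\dots,\xi_{t-1}$.

**Lemma 3.1.** *For $0\le\eta\le1/L$,*
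$$\mathbb E\big[\|x_t-\eta g_t-x^*\|^2\mid\mathcal F_t\big]\le\|x_t-x^*\|^2-2\eta\Delta(x_t)+\eta^2\sigma^2 .$$

*Proof.* Jensen's inequality gives $\mathbb E\|Z\|^2\le\sigma^2$. Expand the square and use the standard bound $\langle\nabla f(x),x-x^*\rangle\ge\Delta(x)+\|\nabla f(x)\|^2/(2L)$. ∎

Summing Lemma 3.1 gives the bound (2) for $S_n^{-1}\sum_{t<n}\eta_tx_t$. Also $\Delta(x_0)\le LR^2/2$. Choosing the best of these bounds over $m\le n$ proves Theorem 2.3(1).

### 3.2 The dyadic schedule with decay

We add a truncated decay to the dyadic schedule of [4]. Put $\eta_0=\lambda_0'=0$. For $N_j\le t<N_{j+1}$, put
$$\eta_t=\bar\eta_j:=\min\Big\{\frac1L,\frac{R}{\sigma h_j\sqrt{N_j}}\Big\},\qquad\lambda'_t:=\frac{\lambda_t}{2\max\{1,\Lambda(j,j+1)\}} .$$
Run $x_{t+1}=(1-\lambda_t')(x_t-\eta_tg_t)$. This is a forward method with decay $\lambda$. The decay used in epoch $j$ is $\omega_j/2$, where $\omega_j:=\min\{1,\Lambda(j,j+1)\}$. Let $\bar x_j$ be the mean of the iterates of epoch $j$.

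### 3.3 Proof of sufficiency

*Proof of Theorem 2.4, $4\Rightarrow3$.* Let $r_t:=\mathbb E\|x_t-x^*\|^2$. Convexity of the squared norm and Lemma 3.1 give
$$r_{t+1}\le(1-\lambda_t')\big(r_t-2\eta_t\mathbb E\Delta(x_t)+\eta_t^2\sigma^2\big)+\lambda_t'R^2 .\tag{7}$$
Drop the gap term and unroll the recursion for $r_t-R^2$. Since $N_i\bar\eta_i^2\sigma^2\le R^2h_i^{-2}$,
$$r_{N_j}\le R^2+R^2\sum_{i<j}h_i^{-2}\exp\Big(-\tfrac12\sum_{i<l<j}\omega_l\Big).$$
Group the indices $i$ by the value $k=\lfloor\sum_{i\le l<j}\omega_l\rfloor$. Each group is an interval $[a,b]$ with $\sum_{a\le l<b}\omega_l<1$, which forces $\Lambda(a,b)<1$. The group therefore contributes at most $2K\mathrm e^{-(k-1)/2}$ to the sum. Summing over $k\ge0$ gives $r_{N_j}\le(1+9K)R^2$.

Now sum (7) over epoch $j$, using $\lambda'_t\le1/2$ and $h_j^{-2}\le K$. By convexity,
$$\mathbb E\Delta(\bar x_j)\le\frac{(2+10K)R^2}{N_j\bar\eta_j}=(2+10K)\max\Big\{\frac{LR^2}{N_j},\frac{\sigma Rh_j}{\sqrt{N_j}}\Big\}.$$
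For $N_{j+1}\le n<N_{j+2}$, output $\bar x_j$. We have $N_j>n/4$, and $K^{-1/2}\le h_j\le h(n)$ for large $j$. This gives the claim for large $n$. For the finitely many other $n$, output $x_0$. ∎

## 4 Necessity of the decay condition

We prove a nonasymptotic inequality that needs no regularity of the error sequence. Taking $\varepsilon_j=Ch_j/\sqrt{N_j}$ in it gives $1\Rightarrow4$ and $2\Rightarrow4$ in Theorem 2.4.

**Theorem 4.1 (Budget inequality).** *Fix $\alpha\in(0,1)$, integers $0\le a\le b$, and a forward method with decay $\lambda$. Suppose that for each $a\le j\le b$, some readout at time $N_j$ has error at most $\varepsilon_j>0$ with probability at least $1-\alpha$ on every Gaussian instance. Then*
$$\sum_{j=a}^b\frac{\sigma^2R^2}{N_j\,\varepsilon_j^2}\le C_\alpha\Big(1+\frac{\sigma^2}{L^2R^2N_a}+\Lambda(a,b)\Big),$$
*where $C_\alpha$ depends only on $\alpha$. For a deterministic method, the hypothesis is needed only on planar Gaussian instances.*

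The lemmas of this section are proved in Appendix B.

### 4.1 Core tool: a hidden minimizer

For $z=(w,v)\in\mathbb R^k\times\mathbb R$ and $|\theta|\le1/500$, define
$$\psi_\theta(z):=\sqrt{1+\|z\|^2}-\theta\,v\,(1-\|z\|^2)_+^3 .$$
For an integer $M\ge1$, let $\Theta_M:=\{i/(500M):1\le i\le M\}$ and $\rho_M:=(5000M)^{-2}$.

**Lemma 4.2.**

1. *$\psi_\theta$ is convex, $2$-smooth and $1$-Lipschitz. Its unique minimizer is $(0,v_\theta)$, with $|v_\theta|\le1/10$.*
2. *$\|\nabla\psi_\theta(z)-\nabla\psi_0(z)\|\le\frac1{70}\mathbf 1\{\|z\|<1\}$.*
3. *The sets $\{\psi_\theta-\min\psi_\theta\le\rho_M\}$, $\theta\in\Theta_M$, are pairwise disjoint.*

### 4.2 Fixed-horizon analysis

*Proof of Theorem 2.3(2).* Index the coordinates by $0,\dots,n+1$. Put $p_0:=R/2$, $p_i:=\sigma\eta_{i-1}$ for $1\le i\le n$, and $P_i:=\sum_{l\le i}p_l^2$. By the definition of $B_n$,
$$P_t\ge(R^2+\sigma^2Q_t)/4\ge B_nS_t/4\qquad(0\le t\le n).\tag{8}$$
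Let $w_0:=x(0)+R/2$ and $w_i:=x(i)$ for $1\le i\le n$. Define
$$z(x):=\Big(\big(\sqrt{8/P_i}\;w_i\big)_{i=0}^n,\ \frac{x(n+1)}R\Big),\qquad f_\theta:=\tau\,\psi_\theta\circ z,\qquad\tau:=\frac{B_n}{128}.$$
The function $f_\theta$ is convex, its smoothness constant is at most $64\tau/R^2\le L$, and its minimizer has norm at most $R$.

Let $\iota(x)$ be the least $i\in[1,n]$ with $p_i>0$ and $x(i)=\dots=x(n)=0$. The oracle returns $\nabla f_\theta(x)+\sigma\xi e_{\iota(x)}$, where $\xi$ is a uniform sign. It adds no noise if there is no such index. This is an admissible instance.

Run SGD on $f_0$. The gradient of $f_0$ vanishes in coordinate $i$ whenever $w_i=0$. By induction, $\iota(x_t)=t+1$ at each $t<n$ with $\eta_t>0$. Thus $w_i=0$ before time $i$, and $|w_i|=p_i$ at time $i$. Each later step $s$ multiplies $w_i$ by a factor in $[1-8\tau\eta_s/P_i,\,1]$.

Fix $t\le n$ and let $J:=\{i\le t:P_i\ge P_t/2\}$. For $i\in J$, (8) gives $8\tau S_t/P_i\le1/2$, so $|w_i|\ge p_i/2$ at time $t$. The indices $i\le t$ outside $J$ form an initial segment, on which the $p_i^2$ sum to less than $P_t/2$. Hence, on every sample path,
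$$\|z(x_t)\|^2\ge\frac8{P_t}\sum_{i\in J}\frac{p_i^2}4\ge1 .$$

By Lemma 4.2(2), the same seeds produce the same run for every $\theta$. By Lemma 4.2(3), a readout is $\tau\rho_M$-optimal for at most one $\theta\in\Theta_M$. For some $\theta$ its success probability is therefore at most $1/M$. Take $M>1/(1-\alpha)$ and $c_\alpha=\rho_M/128$. ∎

The values $f_\theta(x_t)$ also agree for all $\theta$. So this bound persists even if the readout receives exact function values and gradients at all iterates.

### 4.3 Gaussian witnesses and blind horizons

Replacing $f$ by $f(R\,\cdot)/(\sigma R)$, we assume $R=\sigma=1$. This replaces $L$ by $LR/\sigma$. In this subsection the coefficient array is fixed.

Let $\gamma\in(0,1/2]$ be a small constant and $\tau>0$ an amplitude. Coordinate $k$ has a noise level $\nu_k$, a width $D_k$ and a center $u_k$. Coordinate $0$ hides the minimizer and has $(\nu_0,D_0,u_0)=(1/4,1,0)$. The other coordinates have $u_k\in[-1,1]$ and come from one of two families:

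- **Planar:** one coordinate, with $\nu_1=1/4$ and any $D_1\ge\gamma$.
- **Multiscale:** coordinates $1\le k\le k_*$, with $\nu_k=2^{-k-1}$ and $D_k=\gamma16^{k-1}$.

Define
$$z_k(x):=\frac{x(k)/\nu_k-u_k}{D_k},\qquad f_{\theta,u}:=\tau\,\psi_\theta\circ z,$$
with $z_0$ in the role of $v$. The oracle adds independent $\mathcal N(0,\nu_k^2)$ noise to coordinate $k$. Thus
$$\frac{g_t(k)}{\nu_k}=\delta_k\,\partial_k\psi_\theta(z(x_t))+\xi_t(k),\qquad\delta_k:=\frac{\tau}{\nu_k^2D_k}\le\frac{16\tau}{\sqrt{\gamma D_k}}\le\frac{16\tau}\gamma,\tag{9}$$
where the $\xi_t(k)$ are standard normal.

In both families, $\sum_k\nu_k^2\le1/4$ and $\nu_kD_k\ge\gamma/4$. The first bound puts the minimizer in the unit ball and gives $\mathbb E\mathrm e^{\|Z\|^2}=\prod_k(1-2\nu_k^2)^{-1/2}\le\sqrt2$. The second makes $f_{\theta,u}$ smooth with constant $32\tau/\gamma^2$. So the instances are admissible whenever
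$$\tau\le\gamma^2L/32 .\tag{10}$$

Draw the centers $u_k$, $k\ge1$, independently and uniformly from $[-1,1]$. Let $\mathbb P_\theta$ be the joint law of $u$ and $g_0,\dots,g_{n-1}$. Call $t$ a *visit* if $\|z(x_t)\|<1$, and let $T$ be the number of visits before time $n$.

**Lemma 4.3.** *For every readout at time $n$,*
$$\frac1M\sum_{\theta\in\Theta_M}\mathbb P_\theta\big(\Delta(\hat x_n)\le\tau\rho_M\big)\le\frac1M+\gamma+\mathbb P_0\big(T>2\gamma^4/\tau^2\big).$$

We next find conditions under which visits are rare. A *window* is an integer interval $I=[t_0,t_1]$ with $\sum_{t_0\le t<t_1}\lambda_t\le\gamma^2$. For $t\in I$, put
$$\pi_t:=\prod_{t_0\le s<t}(1-\lambda_s),\qquad\tilde c_t:=(c_{t,s}/\pi_t)_{s\ge0},\qquad A_t:=\|\tilde c_t\|_1,\qquad q_t:=1+\|\tilde c_t\|_2^2 .$$
For SGD, $A_t=S_t$ and $q_t=1+Q_t$. In general $\pi_t\in[1-\gamma^2,1]$, and by (6) each entry of $\tilde c_t$ is nonnegative and nondecreasing on $I$. Therefore
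$$\|\tilde c_t-\tilde c_{t'}\|_2^2\le q_t-q_{t'}\qquad(t'\le t\text{ in }I).\tag{11}$$

For $n\in I$, put
$$H:=\tau\sqrt n/\gamma^2,\qquad m:=\lfloor n/H^2\rfloor=\lfloor\gamma^4/\tau^2\rfloor .$$
Call $(n,\tau)$ *blind* if $H\le1$, or if $H>1$, $m\in I$, and one of the following holds:

- **(A)** $q_n\le(1+\gamma^4)q_m$ and $16\tau A_n\le\gamma^3q_m^{3/4}$;
- **(B)** $q_m\ge H^{24}/\gamma^4$.

Under (A), the iterate barely moves between times $m$ and $n$. Under (B), it is too dispersed to visit often. A blind pair has a *target width* $D^*\ge\gamma$. It is $\gamma$ if $H\le1$, it is $\gamma\sqrt{q_m}$ under (A), and it is $H^{10}/\gamma$ otherwise.

**Lemma 4.4.** *There is a universal $C_0$ with the following property. If $(n,\tau)$ is blind and some $k\ge1$ has $D^*\le D_k\le16D^*$, then*
$$\mathbb P_0\big(T>2\gamma^4/\tau^2\big)\le C_0\gamma .$$
*For the planar family with $D_1=D^*$, the exponent $3/4$ in (A) may be replaced by $1$.*

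### 4.4 Reciprocal-square summability

The last ingredient is deterministic.

**Lemma 4.5.** *Fix an array and a window $I$. For each $j$ with $N_j\in I$, choose any $\tau_j>0$ and put $H_j:=\tau_j\sqrt{N_j}/\gamma^2$. Then*
$$\sum_{j:\ (N_j,\tau_j)\text{ not blind}}H_j^{-2}\le C_\gamma,$$
*where $C_\gamma$ depends only on $\gamma$.*

*Proof of Theorem 4.1.* Let $\beta:=(1-\alpha)/3$. Choose $M\ge1/\beta$ and $\gamma$ with $(1+C_0)\gamma\le\beta$, and put $\tau_j:=\varepsilon_j/\rho_M$. The indices $j$ for which $\tau_j$ violates (10) contribute at most $C_\alpha/(L^2N_a)$ to the sum. Let $\mathcal J$ be the set of the other indices in $[a,b]$.

Partition $[N_a,N_b]$ from left to right into maximal windows. Each window $[t_0,t_1]$ except the last has $\sum_{t_0\le t\le t_1}\lambda_t>\gamma^2$. So there are at most $1+\Lambda(a,b)/\gamma^2$ windows. Let $\mathcal B_j$ be the event, determined by the array, that $(N_j,\tau_j)$ is blind in its window.

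Fix $j\in\mathcal J$ and use the multiscale family with amplitude $\tau_j$. This family does not depend on the array. On the event $\mathcal B_j\cap\{D^*\le D_{k_*}\}$, one of its widths lies in $[D^*,16D^*]$. Conditionally on such an array, Lemmas 4.3 and 4.4 bound the average success probability by $2\beta$. Hence
$$3\beta=1-\alpha\le2\beta+1-\mathbb P\big(\mathcal B_j\cap\{D^*\le D_{k_*}\}\big).$$
Letting $k_*\to\infty$ gives $\mathbb P(\mathcal B_j^c)\ge\beta$.

For a deterministic array, planar instances suffice for this step. If $(N_j,\tau_j)$ were blind, the planar family with $D_1=D^*$ would give $3\beta\le2\beta$.

In either case, Lemma 4.5 yields
$$\beta\sum_{j\in\mathcal J}H_j^{-2}\le\mathbb E\sum_{j\in\mathcal J}H_j^{-2}\mathbf 1_{\mathcal B_j^c}\le C_\gamma\Big(1+\frac{\Lambda(a,b)}{\gamma^2}\Big).$$
Since $H_j^{-2}=\gamma^4\rho_M^2/(N_j\varepsilon_j^2)$, the theorem follows. ∎

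## 5 Conclusion

The classical bound (2), optimized over stopping points, is the minimax error of an SGD run up to constants. The reciprocal-square frontier reflects where the method places its queries, which is why no readout, nonnegative momentum or randomization improves it. To cross the frontier, a forward method must reduce the weight of old gradients, and (5) says exactly how much.

The lower bounds do not cover methods that project their queries, or stepsizes that depend on gradient directions. For non-summable decay, our upper bound holds at each horizon separately, and we have not determined the time-uniform frontier.

## AI use statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## Appendix A. Deferred proofs from Section 2

*Proof of Corollary 2.5.* Part 1 holds because $\Lambda$ is bounded.

For part 2, we have $\Lambda(j,j+1)\asymp j^{-p}$, so $h_j^2=\Omega(j^p)$ implies (5). Conversely, take $a=b-\lceil b^p/2\rceil$ with $b$ large. Then $\Lambda(a,b)=\mathcal O(1)$, and (5) with monotonicity gives $b^p/h_b^2=\mathcal O(1)$.

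For part 3, the condition reads $b-a+1\le K(1+\Lambda(a,b))$. It gives $\Lambda(j,j+r)\ge1$ for $r\ge2K$. Conversely, the latter property gives $\Lambda(a,b)\ge\lfloor(b-a)/r\rfloor$. ∎

*Proof of Proposition 2.6.* Use the planar family with $\tau\le\gamma/32$, but change the oracle. Put $\mu_k(x):=\delta_k\partial_k\psi_\theta(z(x))\in[-\frac12,\frac12]$ and return
$$g_t(k):=\tfrac14\operatorname{sign}\big(U_t(k)+\mu_k(x_t)\big),$$
where the $U_t(k)$ are independent and uniform on $[-1,1]$. This oracle is unbiased and has $\|Z\|\le1$. All gradient entries have magnitude $1/4$, so each coordinate follows (6) with a deterministic array, bounded by some $\bar c$. Define $A_t$ and $q_t$ from the array of coordinate $1$.

Appendix B uses the oracle only through properties (O1)–(O3), which we now verify.

- **(O1).** For sign variables with means $\mu,\mu'\in[-\frac12,\frac12]$, the Kullback–Leibler divergence is at most the $\chi^2$-divergence $(\mu-\mu')^2/(1-\mu'^2)$. The total is at most $\frac43\big(\frac{16\tau}{70\gamma}\big)^2\le(\tau/\gamma)^2$.
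- **(O2).** Take $\xi_t=\operatorname{sign}U_t(1)$. It differs from $4g_t(1)$ with conditional probability $|\mu_1(x_t)|/2$, so $\mathbb E|e_t|\le\delta_1$.
- **(O3).** The density of $\pi W_t+u_1$ at $y$ is $\frac12\mathbb P(|\pi W_t-y|\le1)$. This is at most $1/2$. By the Berry–Esseen theorem and $\sum_s\tilde c_{t,s}^3\le2\bar c\,(q_t-1)$, it is also at most $C(1+\bar c)/\sqrt{q_t-1}$.

The proof of Theorem 4.1 now applies with $C_0$ depending on $\bar c$. The indices with $\tau_j>\gamma/32$ contribute a bounded geometric sum. ∎

As an example of stability, consider AdamW with learning rates $\eta_t$ on these inputs. It has $\eta_{t,s}\le4\eta_t\beta_1^{t-s}/\sigma$, so $c_{t,s}\le4\sup_r\eta_r/(\sigma(1-\beta_1))$.

*Proof of Corollary 2.7.* Normalize $R=\sigma=1$, and choose $M,\gamma$ as in the proof of Theorem 4.1. Take $I=[0,n]$ and $\tau=\gamma^3\eta\log n/(64\sqrt n)$. Then $H\asymp\log n$, so $\log m\sim\log n$. Hence
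$$q_m\sim q_n\sim\eta^2\log n,\qquad16\tau A_n\sim\tfrac12\gamma^3q_m .$$
For large $n$, (10) holds and so does (A) with exponent $1$. Lemmas 4.3 and 4.4 bound the average probability of error at most $\tau\rho_M$ by $2\beta<1-\alpha$. Undoing the normalization proves the first claim.

On the sign oracle above, both AdaGrad variants are SGD with deterministic steps asymptotic to a universal multiple of $\eta/(\sigma\sqrt t)$. In case (A), property (O3) is used only to bound $\mathbb P(|W_m+u_1|<2\gamma\sqrt{q_m})$. Since $q_m\to\infty$, the Berry–Esseen theorem bounds this by $2\gamma$ for large $n$. The same argument therefore applies with a constant depending only on $\alpha$. ∎

*Proof of Proposition 2.8.* Let $\Phi_t:=\sqrt{R^2+(x_t-x^*)^2}$. Lemma 3.1 gives $\mathbb E\Phi_t\le R\sqrt{3+\log n}$ for $t\le n$. With the concavity of the square root, it also gives
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t-\eta_t\frac{\Delta(x_t)}{\Phi_t}+\frac{\eta_t^2\sigma^2}{2R}.$$
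Let $y_t$ be $x_t$ clipped to $[-R,R]$. It lies between $x^*$ and $x_t$, within $2R$ of $x^*$. By convexity,
$$\Delta(y_t)\le\min\Big\{1,\frac{2R}{|x_t-x^*|}\Big\}\Delta(x_t)\le\sqrt5\,R\,\frac{\Delta(x_t)}{\Phi_t}.$$
Summing over $\lfloor n/2\rfloor\le t<n$ gives $\sum_t\eta_t\mathbb E\Delta(y_t)=\mathcal O(R^2\sqrt{\log n})$. On this range $\sum_t\eta_t\asymp R\sqrt n/\sigma$ for large $n$. Output the $\eta_t$-weighted average of these $y_t$. ∎

## Appendix B. Proofs and auxiliary results for necessity

### B.1 Geometry

*Proof of Lemma 4.2.* The function $\chi(z):=v(1-\|z\|^2)_+^3$ is $C^2$ and vanishes, with its gradient, for $\|z\|\ge1$. In the unit ball,
$$\nabla\chi=(1-\|z\|^2)^3e_v-6v(1-\|z\|^2)^2z,\qquad\|\nabla\chi\|\le7,\qquad\|\nabla^2\chi\|\le42 .$$
This gives part 2.

The Hessian of $\psi_0$ has eigenvalues in $[(1+\|z\|^2)^{-3/2},1]$. Since $42/500<2^{-3/2}$, we get $0\prec\nabla^2\psi_\theta\preceq2I$ everywhere. Also $\|\nabla\psi_0\|$ is below $1$ everywhere and at most $2^{-1/2}$ in the ball, so $\psi_\theta$ is $1$-Lipschitz. It is strictly convex, coercive and even in $w$, so its unique minimizer has $w=0$.

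Suppose $\psi_\theta(z)-\min\psi_\theta\le\rho_M$. Smoothness gives $\|\nabla\psi_\theta(z)\|\le2\sqrt{\rho_M}$. Then $\|\nabla\psi_0(z)\|\le1/50$, so $\|z\|\le1/10$. This completes part 1 and shows that $\|\nabla\chi(z)\|\ge1/2$. If $z$ is also $\rho_M$-optimal for $\theta'$, subtracting the two gradients gives $|\theta-\theta'|\le8\sqrt{\rho_M}<1/(500M)$. This proves part 3. ∎

### B.2 Information and visits

Fix a coordinate $k\ge1$. We use three properties of the oracle.

- **(O1)** Given $u$ and the query, the Kullback–Leibler divergence between the responses under $0$ and $\theta$ is at most $(\tau/\gamma)^2$ at a visit, and zero otherwise.
- **(O2)** We can write $g_t(k)/\nu_k=\xi_t+e_t$, where $\mathbb E|e_t|\le\delta_k$ and the $\xi_t$ are i.i.d. standard normal variables or uniform signs, independent of $u$.
- **(O3)** Let $W_t:=\sum_s\tilde c_{t,s}\xi_s$. For $t\in I$ and every constant $\pi\in[3/4,1]$, the variable $\pi W_t+u_k$ has density at most $C/\sqrt{q_t}$.

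For the Gaussian oracle, (9) and Lemma 4.2(2) bound the divergence by $\frac12\big(\frac{16\tau}{70\gamma}\big)^2$, which gives (O1). Property (O2) follows from (9). For (O3), the density is at most $\min\{1/2,(q_t-1)^{-1/2}\}$. Below, constants $C$ do not depend on $\gamma$.

*Proof of Lemma 4.3.* Let $\ell:=\lfloor2\gamma^4/\tau^2\rfloor$. Let $\mathbb P'$ be the law obtained by answering the first $\ell$ visits with the $\theta$-oracle and all other queries with the $0$-oracle. The chain rule and (O1) give $\mathrm{KL}(\mathbb P_0\|\mathbb P')\le2\gamma^2$. By Pinsker's inequality, $\mathrm{TV}(\mathbb P_0,\mathbb P')\le\gamma$.

The laws $\mathbb P'$ and $\mathbb P_\theta$ coincide on $\{T\le\ell\}$. So for every event $E$,
$$\mathbb P_\theta(E)\ge\mathbb P'(E\cap\{T\le\ell\})\ge\mathbb P_0(E)-\mathbb P_0(T>\ell)-\gamma .$$
Thus $\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le\gamma+\mathbb P_0(T>\ell)$. Adjoining the readout's randomness does not change this. By Lemma 4.2(3), the $M$ success events are disjoint, so their $\mathbb P_0$-probabilities sum to at most one. ∎

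*Proof of Lemma 4.4.* If $H\le1$, then $T\le n\le\gamma^4/\tau^2$. Assume $H>1$. Write $D,\delta,u$ for $D_k,\delta_k,u_k$, and put $X_t:=x_t(k)/\nu_k$. A visit at time $t$ requires $|X_t-u|<D$. By (6) and (O2), for $t\in I$,
$$|X_t+\pi_tW_t|\le V_t:=\sum_s\tilde c_{t,s}|e_s|,\qquad\mathbb EV_t\le\delta A_t ,$$
and $V_t$ is nondecreasing.

*Case (A).* Here $\gamma\sqrt{q_m}\le D\le16\gamma\sqrt{q_m}$. By (9),
$$\delta A_n\le\frac{16\tau A_n}{\gamma q_m^{1/4}}\le\gamma^2\sqrt{q_m}\le\gamma D .$$
In the planar family with $D=\gamma\sqrt{q_m}$, we have $\delta=16\tau/D$. There $16\tau A_n\le\gamma^3q_m$ already gives $\delta A_n\le\gamma D$.

By (11), $W$ has sub-Gaussian increments for the pseudometric $|q_t-q_{t'}|^{1/2}$. In this pseudometric, $[m,n]$ is covered by at most $1+r^{-2}$ balls of radius $r\sqrt{q_n-q_m}$. Dudley's entropy inequality [19, Section 8.1] gives
$$\mathbb E\max_{m\le t\le n}|W_t-W_m|\le C\sqrt{q_n-q_m}\int_0^1\sqrt{\log(1+r^{-2})}\,\mathrm dr\le C\gamma^2\sqrt{q_m}.$$
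For $m\le t\le n$ we have $|X_t+W_m|\le V_n+|W_t-W_m|+\gamma^2|W_m|$. Therefore
$$\mathbb E\max_{m\le t\le n}|X_t+W_m|\le C\gamma D .$$
This maximum exceeds $D$ with probability at most $C\gamma$. If it does not, a visit in $[m,n]$ forces $|W_m+u|<2D$. By (O3), that event has probability at most $CD/\sqrt{q_m}\le C\gamma$. Hence $\mathbb P_0(T>m)\le C\gamma$.

*Case (B).* Put $r:=\gamma/H^2$. From $H^{10}/\gamma\le D\le16H^{10}/\gamma$, condition (B) and (9),
$$D\le16r\sqrt{q_m},\qquad\delta\sqrt n\le\frac{16\gamma^2H}{H^5}=16r^2 .$$
A visit at $t\in[m,n)$ requires
$$V_t>r\sqrt{q_t}\qquad\text{or}\qquad|\pi_tW_t+u|\le17r\sqrt{q_t}.$$
Since $A_t\le\sqrt{nq_t}$, the first event has probability at most $16r$. By (O3), the second has probability at most $Cr$. The expected number of visits in $[m,n)$ is thus at most $C\gamma n/H^2$.

There are at most $m\le n/H^2$ earlier visits. Markov's inequality gives $\mathbb P_0(T>2n/H^2)\le C\gamma$, and $n/H^2=\gamma^4/\tau^2$. ∎

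### B.3 Dyadic sequence estimates

*Proof of Lemma 4.5.* An index that is not blind has $H_j>1$. Put $m_j:=\lfloor N_j/H_j^2\rfloor$. Each such index is of one of three types.

*Type 1: $m_j<t_0$.* Then $H_j^{-2}<t_0/N_j$. Since $N_j\ge t_0$, these indices contribute at most $2$.

*Type 2: $m_j\in I$ and $q_{N_j}>(1+\gamma^4)q_{m_j}$.* For $i\ge1$, consider the indices of this type with $2^{i-1}<H_j\le2^i$. Because (B) fails, they satisfy
$$1\le q_{m_j}<2^{24i}/\gamma^4 .$$
If two of them, $j'<j$, are congruent modulo $2i$, then $N_{j'}\le N_j/4^i$, so $N_{j'}\le m_j$. Hence
$$q_{m_j}\ge q_{N_{j'}}>(1+\gamma^4)q_{m_{j'}} .$$
Each of the $2i$ residue classes therefore contains at most $C_\gamma i$ of these indices. The total contribution is at most $C_\gamma\sum_{i\ge1}i^24^{-i}$.

*Type 3: $m_j\in I$, $q_{N_j}\le(1+\gamma^4)q_{m_j}$, and $16\tau_jA_{N_j}>\gamma^3q_{m_j}^{3/4}$.* Substituting $\tau_j=\gamma^2H_j/\sqrt{N_j}$ gives
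$$H_j^{-2}\le C_\gamma\frac{A_{N_j}^2}{N_j\,q_{N_j}^{3/2}} .$$
Let $j_0$ be the first index with $N_{j_0}\in I$. Put $y_{j_0}:=q_{N_{j_0}}-1$, and $y_i:=q_{N_i}-q_{N_{i-1}}$ for $i>j_0$. Write $\tilde c_{N_j}$ as $\tilde c_{N_{j_0}}$ plus its later dyadic increments. The term with index $i$ has at most $N_i$ nonzero entries and, by (11), squared norm at most $y_i$. Two applications of the Cauchy–Schwarz inequality give
$$\frac{A_{N_j}^2}{N_j}\le\Big(\sum_{i=j_0}^j2^{-(j-i)/2}\sqrt{y_i}\Big)^2\le4\sum_{i=j_0}^j2^{-(j-i)/2}y_i .$$
Since $q$ is nondecreasing,
$$\sum_{j:\,N_j\in I}\frac{A_{N_j}^2}{N_j\,q_{N_j}^{3/2}}\le16\sum_{i:\,N_i\in I}\frac{y_i}{q_{N_i}^{3/2}}\le16\int_1^\infty q^{-3/2}\,\mathrm dq=32 .$$

Adding the three contributions proves the lemma. ∎
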